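# The Order of Exactness of Lasserre's Hierarchy for Random Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the order at which Lasserre's hierarchy on the unit sphere becomes exact for a Kostlan random form of degree $p$ in $n$ variables, provided $p$ exceeds an absolute constant. With probability tending to 1 as $n+p\to\infty$, this order is comparable to $\max\{p,\,n\sqrt{p/\log\log p}\}$. For even $p\ge4$, the lowest relaxation changes from inexact to exact when $p$ is of order $n^2/\log\log n$. The same threshold decides whether a rotation-invariant random family of stably bounded polynomials can be minimized by sums of squares without reduction to the compact case.

Sum of squares relaxations are often exact in practice, although in general they need not be. Parrilo and Sturmfels [18] observed this for polynomials with a fixed positive definite leading form and random terms of lower degree. In [16] Marshall shows that the minimization of a stably bounded polynomial can be transferred to a ball, where Lasserre's hierarchy [14] converges. He notes that the examples of [18] did not need this step and asks when it is needed [16, 5.5(3)]. He also points to the unknown size of the required order as a main weakness of the hierarchy.

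We answer both questions in the Kostlan model, with the degree $p$ and the number of variables $n$ growing independently. For $p$ above an absolute constant, the required order on the sphere is comparable to $n\sqrt{p/\log\log p}$, unless the lowest admissible order is already larger. For even $p\ge 4$, the associated unconstrained problem needs the reduction when $p\log\log p\le cn^2$ and does not need it when $p\log\log p\ge Cn^2$. These statements hold with high probability.

Generic finite convergence is due to Nie [17], and Huang [10] bounds the order in terms of quantitative optimality conditions. Worst-case errors are studied in [8] [5], and expected errors for Gaussian forms in [1]. For fixed degree and large $n$, Blekherman [4] shows that sums of squares are rare among nonnegative forms, and lower bounds for random tensors, up to orders that are small powers of $n$, are proved in [9] [19]. These results do not locate the order of exactness when both $n$ and $p$ vary.

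In Section 1 we state the main theorem. In Section 2 we prove a quantitative local-global principle. It is modelled on Scheiderer's principle [20], and uses kernels as in [8] and smooth square roots as in [2] [22]. In Section 3 we apply it on caps much larger than the correlation length of the form, which gives the upper bound. In Sections 4 and 5 we prove the matching lower bound, starting from the pseudo-calibration method of [3]. Section 6 treats global minimization.

## 1 The Order of Exactness

Throughout, $n\ge2$, and $c,C$ are positive absolute constants which may change from line to line. For complex vectors, $u\cdot v=\sum u_iv_i$ and $|u|$ is the Hermitian norm.

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, with its invariant probability measure. Let $P_a$ be the space of polynomial functions of degree $\le a$ on $\mathbb S$. Its dimension is
$$D_a=\binom{a+n-1}{n-1}+\binom{a+n-2}{n-1}\le(a+1)^n .$$
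The squares of an orthonormal basis of a rotation-invariant subspace add up to its dimension. In particular $\|u\|_\infty^2\le D_a\|u\|_2^2$ on $P_a$.

Let $M_d$ be the cone of sums of squares of elements of $P_d$. Let $K_d$ be the set of linear $L:P_{2d}\to\mathbb R$ with $L(1)=1$ and $L(M_d)\ge0$. It is convenient to maximize. For $f\in P_{2d}$ put $f^{\max}=\max_{\mathbb S}f$ and
$$f^{(d)}=\min\{\lambda:\lambda-f\in M_d\}=\max\{L(f):L\in K_d\}.$$
The cone $M_d$ is closed and the two values agree by [16, Theorem 3.1, Corollary 3.2]. The set $K_d$ is compact by Lemma 1.3 below. For a form $f$ of degree $p$, let $d(f)$ be the least integer $d\ge p/2$ with $f^{(d)}=f^{\max}$.

A *Kostlan form* of degree $p$ is
$$f=g\cdot x^{\otimes p}=\sum_{e\in\{1,\dots,n\}^p}g_ex^e,\qquad x^e=x_{e_1}\cdots x_{e_p},$$
with independent standard Gaussians $g_e$. Its covariance is $(x\cdot x')^p$. *With high probability* means with probability tending to 1 as $n+p\to\infty$.

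**Theorem 1.1** *There are absolute constants $c,C,p_0$ such that the following hold with high probability for a Kostlan form $f$ of degree $p$ in $n$ variables.*

(1) *If $p\ge p_0$, then $d(f)\le\max\{\lceil p/2\rceil,\ Cn\sqrt{p/\log\log p}\}$.*

(2) *If $p\ge4$, then $f^{(d)}\ge2f^{\max}>0$ whenever $p/2\le d\le cn\sqrt{p/\log\log p}$.*

We use the standard Gaussian inequalities (isoperimetry, concentration, Sudakov–Fernique, entropy bounds and hypercontractivity) and Wick's theorem; see [11] [15].

**Notes 1.2** (1) For $L\in K_d$ and $p\le2d$, the inequality $L(x^ex^{e'})^2\le L((x^e)^2)L((x^{e'})^2)$ gives $|L(x^{\otimes p})|\le1$. Thus $f^{(d)}$, like $f^{\max}$, is a 1-Lipschitz function of $g$.

(2) The entropy bounds of Sudakov and Dudley give $c\sqrt{n\log p}\le\mathbb Ef^{\max}\le C\sqrt{n\log p}$ for $p\ge2$.

(3) If $p\le 2d$ is even and $\lambda-f\in M_d$, then $\lambda|x|^{2d}-f|x|^{2d-p}$ is a sum of squares of forms of degree $d$. To see this, write each element of $P_d$ as a sum of forms of degrees $d$ and $d-1$, and take even parts.

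For $u\in P_{2d}$ put $\|u\|_{(d)}=\inf\{\lambda:\lambda\pm u\in M_d\}$.

**Lemma 1.3** *Let $u\in P_a$.*

(1) *If $a\le d/2$, then $\|u\|_{(d)}\le2^n\|u\|_\infty$.*

(2) *If $a\le2d$, then $\|u\|_{(d)}\le D_a^{3/2}\|u\|_2$.*

**Proof** (1) Let $b=\lceil d/2\rceil$ and let $(q_i)$ be an orthonormal basis of $P_b$. The identity $D_bu=\sum(uq_i)q_i$ gives a Gram matrix for $D_bu$, in an orthonormal basis of $P_d$, of operator norm at most $\|u\|_\infty$. Hence $D_d\|u\|_\infty\pm D_bu\in M_d$. Also $D_d\le2^nD_b$.

(2) Let $H_j$ be the space of harmonics of degree $j\le a$. Put $\phi_z=(z\cdot x)^j$, where the real and imaginary parts of $z$ are a random orthonormal pair. The complexification of $H_j$ is irreducible under $O(n)$, so Schur's lemma gives
$$Y=\dim H_j\;\mathbb E_z\frac{\langle Y,\phi_z\rangle}{\|\phi_z\|_2^2}\phi_z\qquad(Y\in H_j).$$
Since $\|\phi_z\|_\infty=1$, the coefficient of $\phi_z$ has modulus at most $(\dim H_j)^{3/2}\|Y\|_2$.

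Write $j=i+i'$ with $i,i'\le d$, and put $t=z\cdot x$. Then $1-|t|^2\in M_1$, and for $|\omega|=1$,
$$2\pm2\operatorname{Re}(\omega\phi_z)=|\omega t^i\pm\bar t^{\,i'}|^2+(1-|t|^{2i})+(1-|t|^{2i'})\in M_d .$$
Now sum over the harmonic components of $u$. ∎

## 2 From Local to Global Representations

All holomorphic maps below are understood to be real at real points. A *double zero* is a zero at which the gradient also vanishes. For $y\in\mathbb S$ put
$$\Omega_y(\rho)=\{\zeta\in\mathbb C^n:\zeta\cdot\zeta=1,\ |\zeta-y|<\rho\}.$$
Let $N\ge n$ be an integer and $0<\rho\le1$. Call a polynomial $h$ *$(\rho,N)$-local* if there is a finite $\rho$-net of $\mathbb S$ such that, for each $y$ in the net, $h=v\cdot v$ on $\Omega_y(2\rho)$ for some holomorphic vector $v$ with $|v|\le e^N$.

**Proposition 2.1** *If $h$ is $(\rho,N)$-local and $b\ge C/\rho$ is an integer, there is $\sigma\in M_{bN}$ with $\|h-\sigma\|_\infty\le(C/b\rho)^N$.*

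**Proof** For each $y\in\mathbb S$, the first net point within $\rho$ of $y$ supplies a representation $h=v_y\cdot v_y$ on $\Omega_y(\rho)$. Use the chart $\xi\mapsto\xi+\sqrt{1-\xi\cdot\xi}\,y$, where $\xi\cdot y=0$ and $|\xi|<\rho/2$. By Cauchy's estimate on complex lines, the Taylor term of degree $j$ of $v_y$ has norm at most $e^N(2|\xi|/\rho)^j$.

Let $t_y$ be the sum of the terms of degree $<N$, viewed as a polynomial in $x$ through $\xi=x-(x\cdot y)y$. Let $\theta$ be the angle between $x\in\mathbb S$ and $y$, and put $s=4\theta/\rho$. If $s\le1$, then $|v_y-t_y|\le e^Ns^N$. If $s\ge1$, then $|t_y|\le2e^Ns^N$. Since $0\le h\le e^{2N}$, in both cases
$$|h-t_y\cdot t_y|\le4e^{2N}(s^N+s^{2N}).\tag{1}$$

Let $\kappa(x,y)$ be the multiple of
$$\Big(\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\Big)^{4N}$$
whose integral in $y$ is 1. It is the square of a polynomial of degree $N(b-1)$ in $x\cdot y$. The quotient in parentheses has modulus at most $\min\{1,\pi/b\theta\}$, and it is at least $2/\pi$ for $\theta\le1/b$. Integration against $\sin^{n-2}\theta\,d\theta$ gives
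$$\int\kappa\,\theta^{2N}dy\le\frac{2(\pi/b)^{2N+n-1}}{c^Nb^{1-n}}\le(C/b)^{2N}.$$
Take $\sigma=\int\kappa(x,y)\,t_y\cdot t_y\,dy$. It lies in $M_{bN}$, and the estimate follows from (1) and Cauchy–Schwarz. ∎

To remove the error we must divide it at the zeros of $h$. Let $\mathbf e=(1,0,\dots,0)$, and consider the two cases
$$Z=\{\mathbf e\},\quad w=2-2x_1;\qquad\qquad Z=\{\pm\mathbf e\},\quad w=1-x_1^2 .$$
In both, $w$ and $w-\sum_{i\ge2}x_i^2$ lie in $M_1$.

**Lemma 2.2** *There are linear maps $r\mapsto q_0,q_{ij}$ on the polynomial functions on $\mathbb S$ which, for each $a\ge2$, send $P_a$ to $P_{a-|Z|}$ with norm at most $Ca^6$ for $\|\cdot\|_\infty$. If $r$ has double zeros on $Z$, then*
$$r=wq_0+\sum_{i,j\ge2}x_ix_jq_{ij}.$$

**Proof** Extend $r$ harmonically to the unit ball. There, each differentiation multiplies the supremum by at most $a^2$, by the Markov–Kellogg inequality [12]. Taylor's formula in $x'=(x_2,\dots,x_n)$, with integral remainder, gives
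$$r=r_0(x_1)+x'\cdot r_1(x_1)+\sum x_ix_jq_{ij}.$$
Let $q_0$ be the quotient of $r_0+x'\cdot r_1$ on division by $w$ in the variable $x_1$. It is a constant multiple of a divided difference of order $|Z|\le2$, which gives the bound. If $r$ has double zeros on $Z$, then $r_0$ and $r_1$ vanish at the roots of $w$, so there is no remainder. ∎

**Theorem 2.3** *Let $p\ge2$ and $1/p\le\rho\le1$, and let $N\ge n+\log p$ exceed a sufficiently large absolute constant. Take $|Z|\equiv p\pmod2$. Suppose that $h\in P_p$ vanishes on $Z$ and that*

(1) *$h-e^{-N}w$ is $(\rho,N)$-local;*

(2) *the sum $h'$ of the harmonic components of $h$ of degree $>N/\rho$ satisfies $\|h'\|_\infty\le p^{-20N}$.*

*Then $h\in M_d$ for every integer $d\ge\max\{p/2,\ CN/\rho\}$.*

**Proof** Apply Proposition 2.1 to $h-e^{-N}w$ with $b=\lceil A/\rho\rceil$, where $A$ is a large absolute constant. Write $\sigma=V\cdot V$ with $\deg V\le a:=bN\le2ANp$. On $Z$ we have $|V|\le(C/A)^{N/2}$. Subtract from $V$ the polynomial in $x_1$ of degree $<|Z|$ that interpolates it on $Z$. For the new $V$, the polynomial
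$$r=h-e^{-N}w-V\cdot V$$
has double zeros on $Z$, and $\|r\|_\infty\le(C/A)^{N/2}$ with a larger $C$.

Suppose $d\ge\max\{p/2,4a+1\}$. Apply Lemma 2.2 separately to $r-h'\in P_{2a}$ and $h'\in P_p$. Since $p-|Z|\le2(d-1)$, Lemma 1.3 shows that each coefficient $q$ of $r$ satisfies
$$\|q\|_{(d-1)}\le C2^na^6(\|r\|_\infty+\|h'\|_\infty)+Cp^{3n+6}\|h'\|_\infty .$$
For $A$ large, and then $N$ large, this is at most $\delta:=e^{-N}/n$. So $w(\delta+q_0)\in M_d$, and
$$x_ix_jq_{ij}+\tfrac\delta2(x_i^2+x_j^2)=\tfrac14(x_i+x_j)^2(\delta+q_{ij})+\tfrac14(x_i-x_j)^2(\delta-q_{ij})\in M_d .$$
Adding these gives $r+e^{-N}w\in M_d$. ∎

## 3 The Upper Bound

In this section $p$ exceeds a sufficiently large absolute constant. Define $\Lambda$ and $R$ by
$$\Lambda=e^{50R^2}=(\log p)^{1/250},$$
so that $R$ is a fixed multiple of $\sqrt{\log\log p}$. For $y\in\mathbb S$, let $B_r$ be the open ball of radius $r$ in the complexification of $y^\perp$, and put
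$$x_y(u)=\frac{y+u/\sqrt p}{\sqrt{1+u\cdot u/p}},\qquad\Phi(u)=x_y(u)^{\otimes p}.$$
Then $x_y(B_R)\supseteq\Omega_y(R/(2\sqrt p))$ and $\Phi\cdot\Phi=1$. The component of $\Phi$ along $y^{\otimes p}$ is $\Phi_0=(1+u\cdot u/p)^{-p/2}$. Its component in the space of symmetric tensors with one factor in $y^\perp$ and the others equal to $y$ is, in orthonormal coordinates, $\Phi_1=\Phi_0u$.

On $B_{5R}$ we have $|\Phi|\le e^{2|u|^2}$. Hence, on $B_{4R}$,
$$|\Phi|\le\Lambda,\qquad\|d\Phi\|\le\Lambda,\qquad|\Phi_0|\ge1/\Lambda .$$
For real $u,u'\in B_{4R}$, the angle between $x_y(u)$ and $x_y(u')$ is comparable to $|u-u'|/\sqrt p$. Therefore
$$1-\Phi(u)\cdot\Phi(u')\ge c|u-u'|^2\quad\text{if }|u-u'|\le1.\tag{2}$$

**Lemma 3.1** *Suppose $h=1-T\cdot\Phi+\psi$ on $B_{4R}$, where $T$ is a real tensor with $|T|\le1$ and $\psi$ is holomorphic with $|\psi|\le\Lambda^{-50}$. If $h\ge0$ at real points, then $h=v\cdot v$ on $B_R$ with $v$ holomorphic and $|v|\le C\Lambda$.*

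**Proof** Put $W=(T-\Phi,\sqrt{1-|T|^2})$, so that $h=\frac12W\cdot W+\psi$. It suffices to write $\psi=W\cdot HW$ on $B_R$, with $H$ a holomorphic symmetric matrix of norm at most $1/4$. We can then take $v=(\frac12I+H)^{1/2}W$, using the binomial series.

Say that a vector function has *cost* at most $\kappa$ if it equals $GW$ on $B_R$ for a holomorphic matrix $G$ of norm at most $\kappa$. If the constant 1 has cost at most $\Lambda^{24}$, then $H=\psi G^{\mathsf T}G$ works.

Let $T_0,T_1$ be the components of $T$ corresponding to $\Phi_0,\Phi_1$. If $|T_0|\le1/(2\Lambda)$, then $|T_0-\Phi_0|\ge1/(2\Lambda)$, so 1 has cost at most $2\Lambda$. Otherwise put $u_0=T_1/T_0$. The identity
$$T_0(u-u_0)=(T_0-\Phi_0)u-(T_1-\Phi_1)\tag{3}$$
shows that $u-u_0$ has cost at most $\Lambda^2$. If $|u_0|\ge2R$, its component along $u_0$ has modulus at least 1 on $B_R$, and we are done.

If $|u_0|<2R$, integration of $d\Phi$ along a segment shows that $\Phi-\Phi(u_0)$ has cost at most $\Lambda^3$. So the constant vector $T-\Phi(u_0)$ has cost at most $\Lambda^4$. We are again done unless $|T-\Phi(u_0)|<\Lambda^{-20}$.

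In this last case $h$ is within $2\Lambda^{-19}$ of $1-\Phi(u_0)\cdot\Phi$. By (2), $h$ has a real local minimizer $z$ with $|z-u_0|\le\Lambda^{-9}$. Then
$$h=h(z)+1-\Phi(z)\cdot\Phi+\tilde\psi,$$
where $|\tilde\psi|\le C\Lambda^{-7}$ on $B_{4R}$ and $\tilde\psi$ has a double zero at $z$. Taylor's formula and Cauchy's estimate give $\tilde\psi=(u-z)\cdot\tilde H(u-z)$ on $B_R$, with $\|\tilde H\|\le C\Lambda^{-7}$.

Now replace $T$ by $\Phi(z)$ in the definition of $W$. By (3), $u-z$ has cost at most $\Lambda^2$. So $\tilde\psi=W\cdot HW$ with $\|H\|\le C\Lambda^{-3}$. This represents $h-h(z)$, and we append $\sqrt{h(z)}$ to $v$. ∎

**Proof of Theorem 1.1(1)** Put
$$h=1-f/f^{\max},\qquad N=n+\lceil\log^2p\rceil,\qquad\rho=R/(4\sqrt p).$$
We check the hypotheses of Theorem 2.3.

*Local shape.* Put $E_0=\sqrt{(n-1)\log p}$ and $\epsilon=(\log p)^{-1/4}$. The sphere contains $(c\sqrt p/\log p)^{n-1}$ points with $|x\cdot x'|^p\le1/p$ pairwise. Sudakov–Fernique comparison with independent variables gives $\mathbb Ef^{\max}\ge(1-\epsilon)E_0$. So, with high probability,
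$$(1-2\epsilon)E_0\le f^{\max}\le CE_0 .$$

Fix a $p^{-1/2}$-net of $\mathbb S$ with at most $(C\sqrt p)^{n-1}$ points, and let $y$ belong to it. Since $\Phi$ is $\Lambda$-Lipschitz on $B_{4R}$, comparison with a linear process gives $\mathbb E\sup_{B_{4R}}|g\cdot\Phi|\le CR\Lambda\sqrt n$. Thus the set of tensors for which this supremum is at most $\Lambda^2\sqrt n$ has Gaussian measure at least $1/2$.

By isoperimetry, $g$ is within $(1+\epsilon)E_0$ of that set except with probability $\exp(-(1+\epsilon)^2E_0^2/2)$. Summed over the net, these probabilities are at most $(Cp^{-\epsilon})^{n-1}$, which tends to 0. So with high probability, for every net point,
$$g=g_1+g_2,\qquad|g_1|\le(1+\epsilon)E_0,\qquad\sup_{B_{4R}}|g_2\cdot\Phi|\le\Lambda^2\sqrt n .$$
Let $T$ be the point of the unit ball nearest to $g_1/f^{\max}$. Then
$$h=1-T\cdot\Phi+\psi,\qquad|\psi|\le C\epsilon\Lambda+C\epsilon^2\Lambda^2\le\Lambda^{-60}\quad\text{on }B_{4R}.\tag{4}$$

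*Isolation of the maximizer.* Let $\mathbf e$ be a maximizer, and define $Z$ and $w$ in coordinates where $\mathbf e$ is the first basis vector. We show that $h\ge e^{-N}w$ with high probability.

Use (4) at a net point nearest to $\mathbf e$, and write $\mathbf e=x_y(z)$. From $h(\mathbf e)=0$ we get $|T-\Phi(z)|^2\le2\Lambda^{-60}$. So $h-(1-\Phi(z)\cdot\Phi)$ is bounded by $C\Lambda^{-29}$ and has a double zero at $z$. By (2) and Cauchy's estimate, $h\ge c|u-z|^2$ for real $u$ with $|u-z|\le1$. Using symmetry when $p$ is even, we obtain an absolute $c_0>0$ such that $h\ge e^{-N}w$ wherever $(x\cdot\mathbf e)^p>1-c_0$.

For the other points, let $\tilde f$ be an independent copy of $f$. The variable
$$\Delta=(f+t\tilde f)^{\max}+(f-t\tilde f)^{\max}-2f^{\max}$$
is nonnegative, and its mean is $2(\sqrt{1+t^2}-1)\mathbb Ef^{\max}\le Ct^2E_0$. Suppose some $x$ has $(x\cdot\mathbf e)^p\le1-c_0$ and $f(x)\ge f^{\max}-\delta$. Then $\Delta\ge t|\tilde f(x)-\tilde f(\mathbf e)|-\delta$, so $\mathbb E(\Delta\mid f)\ge\delta$ when $t=C\delta$. This event therefore has probability at most $C\delta E_0$.

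Take $\delta=e^{-N/2}$. Outside the event, $h\ge\delta/f^{\max}\ge4e^{-N}\ge e^{-N}w$ at all the remaining points.

We can now absorb $e^{-N}w$ into $\psi$ in (4). Lemma 3.1 shows that $h-e^{-N}w$ is $(\rho,N)$-local.

*High harmonics.* The power $t^p$ is the mean of the Chebyshev polynomials of degree $|j|$, where $j$ is a sum of $p$ independent random signs. So on $[-1,1]$ it is within $2e^{-a^2/2p}$ of a polynomial of degree at most $a$. Hence $\mathbb E\langle f,Y\rangle^2\le2e^{-a^2/2p}$ for every harmonic $Y$ of degree $>a$ with $\|Y\|_2=1$.

For $a=N/\rho$ we have $a^2/2p=8N^2/R^2\ge50N\log p$. So the sum $f'$ of the components of $f$ of degree $>a$ satisfies
$$\mathbb E\|f'\|_\infty^2\le2D_p^2p^{-50N}\le2p^{-46N}.$$
This gives hypothesis (2) with high probability.

Theorem 2.3 yields $d(f)\le\max\{\lceil p/2\rceil,CN\sqrt p/R\}$. If $n\ge\log^2p$, then $N\le3n$. Otherwise $CN\sqrt p/R\le p/2$. ∎

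## 4 A Triangular Factorization

We next prepare a lower bound for forms of even degree $k\ge4$ in $m$ variables. We will take $k$ of order $\log\log p$, so all constants must be independent of $k$.

Give $\mathbb R[x_1,\dots,x_m]$ the inner product of the standard Gaussian measure $\gamma$, and grade it by Hermite degree. Put $a_v=\partial/\partial x_v$, so that $x_v=a_v+a_v^*$. The algebra generated by these operators has the basis $(a^*)^\alpha a^\beta$. Each basis element has nonnegative entries in the orthonormal Hermite basis.

Let $\Pi$ multiply $(a^*)^\alpha a^\beta$ by $1$, $\frac12$ or $0$ according as $|\alpha|<|\beta|$, $|\alpha|=|\beta|$ or $|\alpha|>|\beta|$. Then $\Pi(X)$ does not raise degrees, and $\Pi(X)+\Pi(X)^*=X$ when $X=X^*$.

Let $\mu=1+\sum_{j\ge1}s^j\mu_j$ be a formal series with polynomial coefficients, acting by multiplication. Define $U=1+\sum_{j\ge1}s^jU_j$ recursively by
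$$U'=\Pi(X)U,\qquad X=(U^{-1})^*\mu'U^{-1},\tag{5}$$
where the prime is $d/ds$. Then $(U^*U)'=\mu'$. Thus
$$U^*U=\mu,\qquad X=U(\mu'/\mu)U^{-1},$$
and neither $U$ nor $U^{-1}$ raises degrees. This is a block version of the factorization that solves the Toda lattice [21].

**Lemma 4.1** *Let $V$ be a set of variables, and let $\mathcal E$ integrate out the others. Suppose $\mu=\mu_V\tilde\mu$, where both factors have constant term 1 and $\mu_V$ involves only the variables in $V$. If $q\mapsto\mathcal E((\tilde\mu-1)q)$ strictly lowers degrees, then on polynomials in those variables $U$ agrees with the factor $U_V$ of $\mu_V$.*

**Proof** Let $\iota=\mathcal E^*$ be the inclusion. Put $Qq=\mathcal E(\tilde\mu q)$ and $T=U\iota U_V^{-1}$. The two factorizations give $T^*=U_VQU^{-1}$. Neither $T$ nor $T^*$ raises degrees, so both preserve the grading.

Differentiate the formulas for $T$ and $T^*$, and keep the degree-preserving parts, marked by a superscript 0. Since $Q'$ strictly lowers degrees, we get
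$$2T'=X^0T-TX_V^0,\qquad2(T^*)'=X_V^0T^*-T^*X^0 .$$
The second right side is minus the adjoint of the first. Hence $T'=0$ and $T=\iota$. ∎

From now on $G=\sum g_ex^e$ is a Kostlan form of degree $k$ in $m$ variables. Unless another series is specified, $U$ is the factor of
$$\mu=\exp\big(sG-\tfrac12s^2|x|^{2k}\big).\tag{6}$$

**Lemma 4.2** *For fixed $q\in\mathbb R[x_1,\dots,x_{m_0}]$, the number $\mathbb E\|U_jq\|^2$ is a polynomial in $m\ge m_0$ of degree at most $kj/2$.*

**Proof** We use a closure argument of the kind found in [13]. First consider instead
$$\mu=\prod_i(1+st_ix^{e(i)}),$$
where the $e(i)$ are $k$-tuples, possibly repeated. Write $U_jq=\sum_{|\alpha|=j}t^\alpha r_\alpha$, and suppose $r_\alpha\ne0$. Let $H$ be the support of $\alpha$, and set $t_i=0$ outside $H$.

Let $V_0=\{1,\dots,m_0\}$, and let $A$ consist of $V_0$ and the variables of all $e(i)$ with $i\in H$. Let $H(V)$ be the set of $i\in H$ for which $e(i)$ lies inside $V$. We claim that
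$$|A\setminus V|\le\tfrac k2|H\setminus H(V)|\qquad(V_0\subseteq V\subseteq A).\tag{7}$$
Choose a maximal $V$ among the sets in this range that minimize $|V|-\frac k2|H(V)|$. It suffices to show that $V=A$.

Let $I\subseteq H\setminus H(V)$ be nonempty, and consider the monomial $\prod_{i\in I}x^{e(i)}$. Suppose it has degree $a$ in the variables of $V$ and involves $v$ other variables, of which $o$ occur exactly once. Maximality gives $2v>k|I|$. Counting occurrences gives $k|I|\ge a+o+2(v-o)$. Thus $o>a$.

Multiply any monomial by this one and apply $\mathcal E$. The result is zero unless the given monomial contains all $o$ of these variables, and in that case its degree drops by at least $o-a$. So Lemma 4.1 applies, and $Uq$ involves only the $t_i$ with $i\in H(V)$. Since $r_\alpha\ne0$, we get $V=A$, proving (7).

Now let each $k$-tuple occur $r$ times, and give the $t_i$ independent uniform values $\pm r^{-1/2}$. A pair $\alpha,\alpha'$ contributes to $\mathbb E\|U_jq\|^2$ only if all entries of $\alpha+\alpha'$ are even, so that $|H\cup H'|\le j$. Apply (7) to $\alpha$ with $V=V_0$ and to $\alpha'$ with $V=A\cap A'$. This gives
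$$|(A\cup A')\setminus V_0|\le\tfrac k2|H|+\tfrac k2|H'\setminus H|\le kj/2 .$$
By symmetry, the total contribution of the pairs with a given set $(A\cup A')\setminus V_0$ depends only on the size of that set. Hence $\mathbb E\|U_jq\|^2$ is a linear combination of the $\binom{m-m_0}i$ with $i\le kj/2$.

Finally let $r\to\infty$. For each tuple, the sum of its $r$ parameters converges in moments to a standard Gaussian, the sum of their squares is 1, and the higher power sums tend uniformly to 0. For fixed $m$, $\|U_jq\|^2$ is a fixed polynomial in these power sums. So its mean converges to the mean for (6). A pointwise limit of polynomials of degree at most $kj/2$ is again such a polynomial. ∎

**Lemma 4.3** *If $q$ belongs to the orthonormal Hermite basis, then*
$$\mathbb E\|U_jq\|^2\le\big(C(m+kj+\deg q)\big)^{kj}/j!\,.$$

**Proof** We use a tree bound, as in the theory of Mayer expansions [6]. Consider $\log\mu=\sum_ic_is^{r_i}\phi_i$, where the $c_i$ are indeterminates, $r_i\in\{1,2\}$, and $\phi_i$ is a monomial of degree $kr_i$. Put $X_i=c_is^{r_i}U\phi_iU^{-1}$. By (5),
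$$sX=\sum r_iX_i,\qquad sX_i'-r_iX_i=[\Pi(sX),X_i],\qquad sU'=\Pi(sX)U.\tag{8}$$

Give the index $i$ one *leg* for each occurrence of a variable in $\phi_i$. A *diagram* $\Gamma$ on a set $I$ of indices is a partial matching of legs carrying equal variables, with a choice of $a_v$ or $a_v^*$ at each unmatched leg. Let $[\Gamma]$ be the product of the chosen operators, with the starred ones on the left.

By Wick's theorem, $\prod_{i\in I}\phi_i=\sum_\Gamma[\Gamma]$. Likewise, for disjoint index sets, $[\Gamma_1][\Gamma_2]$ is the sum of the $[\Gamma]$ obtained by matching some unstarred legs of $\Gamma_1$ with starred legs of $\Gamma_2$. The diagram $\Gamma$ and the ordered partition $I=I_1\sqcup I_2$ determine $\Gamma_1$ and $\Gamma_2$. In a commutator, the term with no new matched pair cancels.

Thus (8) recursively expresses the coefficients of $\prod_{i\in I}c_is^{r_i}$ in $X_i$ and in $U$ as $\sum\xi_i(\Gamma)[\Gamma]$ and $\sum\omega(\Gamma)[\Gamma]$. Put $\kappa(\Gamma)=\sum_ir_i|\xi_i(\Gamma)|$. Then $\kappa\le2$ if $|I|=1$, $\omega=1$ if $I=\varnothing$, and
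$$(|I|-1)\kappa(\Gamma)\le2\sum\kappa(\Gamma_1)\kappa(\Gamma_2),\qquad|I|\,|\omega(\Gamma)|\le\sum\kappa(\Gamma_1)|\omega(\Gamma_2)|.$$
The first sum is over ordered partitions whose parts are joined by a matched pair. The second is over all ordered partitions with $I_1\ne\varnothing$.

Regard the matching as a multigraph on $I$, with $\tau(\Gamma)$ spanning trees and $\varphi(\Gamma)$ acyclic edge sets. Counting trees with a marked oriented edge, and forests with a marked component, gives, over the same two ranges,
$$\sum\tau(\Gamma_1)\tau(\Gamma_2)\le2(|I|-1)\tau(\Gamma),\qquad\sum\tau(\Gamma_1)\varphi(\Gamma_2)\le|I|\varphi(\Gamma).$$
Induction now gives $\kappa\le8^{|I|}\tau/4$ and $|\omega|\le8^{|I|}\varphi$. If $\sum_Ir_i=j$, there are at most $kj/2$ edges, so $|\omega|\le8^j2^{kj/2}\le3^{kj}$.

The coefficient of a general monomial $c^\alpha$ is obtained by repeating indices and dividing by $\alpha!$. Hence each Hermite matrix entry of $U_j$, as a polynomial in the $c_i$, is majorized coefficientwise by $3^{kj}$ times the same entry of $\mu_j$.

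For (6), this majorizes the entries of $U_j$, as polynomials in $g$, by those of $3^{kj}\mu_j^+$, where $\mu^+=\exp(sG+\frac12s^2|x|^{2k})$. All mixed moments of $g$ are nonnegative, so
$$\mathbb E\|U_jq\|^2\le9^{kj}\,\mathbb E\|\mu_j^+q\|^2 .$$
Now $\mu_j^+$ is the average of $(G+\tilde G)^j/j!$ over an independent copy $\tilde G$. Thus $\mathbb E(\mu_j^+)^2\le4^j|x|^{2kj}/j!$. To finish, iterate the inequality $\sum_v\|x_vu\|^2\le(2m+4\deg u)\|u\|^2$, which follows from $x_v=a_v+a_v^*$. ∎

We combine the two lemmas by interpolating in the dimension, in the spirit of [7].

**Corollary 4.4** *Let $b\le m/3$ be an integer. If $kj\le b$ and $q$ is a Hermite basis element of degree at most $b$, then*
$$\mathbb E\|U_jq\|^2\le(Cmb)^{kj/2}/j!\,.$$

**Proof** We may assume that $q$ involves only the first $b$ variables and that $a=kj/2>0$. The dimensions $b+i\lceil b/a\rceil$, $0\le i\le a$, lie in $[b,3b]$. At each of them, Lemma 4.3 gives the bound $(Cb)^{kj}/j!$. The Lagrange polynomials for these nodes, evaluated at $m$, have absolute values with sum at most $(2em/b)^a$. Apply Lemma 4.2. ∎

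## 5 The Lower Bound

**Proposition 5.1** *For each $A\ge1$ there is $0<\beta<1$ with the following property. If $k$ is even and $4\le k\le\ell:=\lfloor\beta m\rfloor$, then a Kostlan form $G$ of degree $k$ in $m$ variables satisfies $\mathbb EG^{(\ell)}\ge A^k\sqrt m$.*

**Proof** Let $\delta\le1/3$ be small and put $b=\lfloor\delta m\rfloor$. Choose $\beta\le\delta$, depending only on $\delta$, so that $\binom{m+\ell}\ell\le e^b$. With a large absolute constant $B$, put
$$J=\lfloor b/k\rfloor,\qquad\theta^2=J(Bmb)^{-k/2},\qquad\nu=\sum_{j\le J}\theta^j\mu_j .$$
Let $\epsilon_j$ be the Hilbert–Schmidt norm of $\theta^jU_j$ on the polynomials of degree at most $\ell$, and put
$$\epsilon=\sum_{i,j\le J<i+j}\epsilon_i\epsilon_j .$$
The identity $U^*U=\mu$ gives
$$\int q^2(\nu+\epsilon)\,d\gamma\ge\Big\|\sum_{j\le J}\theta^jU_jq\Big\|^2\ge0\qquad(\deg q\le\ell).\tag{9}$$

By Corollary 4.4, $\mathbb E\epsilon_j^2\le e^{2b}(C/B)^{kj/2}$ for $j\le J$. The entries of $U_j$ have degree at most $j$ in $g$, so hypercontractivity gives $\mathbb E\epsilon_j^4\le9^j(\mathbb E\epsilon_j^2)^2$. As $k(J+1)>b$, for $B$ large we obtain
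$$(\mathbb E\epsilon^2)^{1/2}\le J^2e^{2b}(C/B)^{b/4}\le1 .$$

Let $\tilde\gamma$ be the probability measure proportional to $|x|^{2\ell}\gamma$, and put $Y=\int\nu\,d\tilde\gamma$. From (6),
$$\mathbb E\,\mu_i(x)\mu_j(x')=\delta_{ij}(x\cdot x')^{kj}/j!\,.$$
For independent $x,x'$ with law $\tilde\gamma$ and $j\le J$, polar coordinates show that the mean of $(x\cdot x')^{kj}$ is at most
$$(m+2\ell+kj)^{kj}(kj/m)^{kj/2}\le(4mkj)^{kj/2}.$$
Therefore
$$\mathbb EY^2\le1+\sum_{j=1}^J\Big(\frac{eJ}j\Big)^j\Big(\frac{4j}{BJ}\Big)^{kj/2}\le2 .$$

Apply (9) to the sum of squares in Note 1.2(3). This gives
$$G^{(\ell)}(Y+\epsilon)\ge\int G|x|^{-k}(\nu+\epsilon)\,d\tilde\gamma .$$
Since $\mathbb E\,G(x)\nu(x)=\theta|x|^{2k}$, the right side has mean at least $\theta m^{k/2}-1$. The variable $G^{(\ell)}$ has nonnegative mean and variance at most 1, so the left side has mean at most $3(\mathbb EG^{(\ell)}+1)$. Finally, since $k\ge4$,
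$$\theta m^{k/2}\ge\sqrt{\delta m/(4k)}\;(B\delta)^{-k/4}\ge(c\delta^{-1/8})^k\sqrt m .$$
It remains to choose $\delta$ small in terms of $A$. ∎

We now place these functionals on all the small spheres of a fixed radius in $\mathbb S$ and average.

**Proof of Theorem 1.1(2)** It suffices to treat the largest admissible $d$, if there is one. Let $k$ be the least even integer with $k\ge\max\{4,\log\log p\}$. Then $k\le p$ and $k\le C\log\log p$. So $d\sqrt{k/p}\le c_1n$, where $c_1$ can be made as small as we wish by the choice of $c$.

Fix a large absolute constant $A$, and use Proposition 5.1 with $m=n-1$. Since $d\ge p/2$, we have $k\le\sqrt{pk}\le2c_1n$, so $k\le\ell$ for small $c_1$.

Choose $\alpha\in(0,\pi/2]$ with $\sin^2\alpha=k/p$. For $z\in\mathbb S$ and $u$ in the unit sphere of $z^\perp$, write $q_z(u)=q(z\cos\alpha+u\sin\alpha)$. By rotation invariance,
$$f_z=\sum_{i=0}^p\binom pi^{1/2}\cos^{p-i}\alpha\,\sin^i\alpha\;G_{z,i},$$
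where, for fixed $z$, the $G_{z,i}$ are independent Kostlan forms of degree $i$ on $z^\perp$. The coefficient of $G_{z,k}$ is at least $e^{-k/2}$.

Among the functionals of order $\ell$ that attain $G_{z,k}^{(\ell)}$, choose the one whose density $\nu_z$, of degree at most $2\ell$, has least $L^2$ norm. This choice is measurable and depends only on $G_{z,k}$. Apply the functional to $\nu_z$ itself and use Lemma 1.3(2). This gives $\|\nu_z\|_2\le D_{2\ell}^{3/2}$, and hence $\|\nu_z\|_\infty\le C^n$. Define
$$L(q)=\iint q_z(u)\nu_z(u)\,du\,dz .$$
Then $L(1)=1$. By independence and Proposition 5.1,
$$\mathbb EL(f)\ge e^{-k/2}A^k\sqrt{n-1}\ge(A/e)^k\sqrt{(n-1)\log p}.\tag{10}$$

Let $q\in P_d$. The function $t\mapsto q(z\cos t+u\sin t)$ is a trigonometric polynomial of degree at most $d$. The $L^2(du\,dz)$ norm of its $r$-th derivative does not depend on $t$, so by Parseval it is at most $d^r\|q\|_2$. At $t=0$ this derivative has degree at most $r$ in $u$.

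Taylor's formula therefore gives polynomials $t_z(u)$ of degree at most $\ell$ with
$$\|q_z-t_z\|_{L^2(du\,dz)}\le\tau\|q\|_2,\qquad\tau=\frac{(\alpha d)^{\ell+1}}{(\ell+1)!}\le(Cc_1/\beta)^{\ell+1}.$$
Since $\int t_z^2\nu_z\,du\ge0$, for small $c_1$ we get
$$L(q^2)\ge-3\tau C^n\|q\|_2^2\ge-\|q\|_2^2 .$$
Thus the average of $L$ and integration over $\mathbb S$ belongs to $K_d$. By (10) and Note 1.2(2), $\mathbb Ef^{(d)}\ge4\,\mathbb Ef^{\max}$ when $A$ is large. Concentration, using Note 1.2(1), completes the proof. ∎

## 6 Global Minimization

Let $p\ge4$ be even, let $f$ be a Kostlan form of degree $p$, and put
$$F=|x|^{p+2}-f .$$
The leading form is positive definite, so $F$ is stably bounded from below on $\mathbb R^n$ in the sense of [16]. As there, write $F^*=\min_{\mathbb R^n}F$, and let $F^{\rm sos}$ be the supremum of the $\lambda$ for which $F-\lambda$ is a sum of squares.

**Theorem 6.1** *There are absolute constants $c,C$ such that the following hold with high probability.*

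(1) *If $p\log\log p\ge Cn^2$, then $f^{\max}|x|^p-f$ is a sum of squares and $F^{\rm sos}=F^*$.*

(2) *If $p\log\log p\le cn^2$, then $f^{\max}|x|^p-f$ is not a sum of squares and $F^{\rm sos}<F^*$. Moreover, for every ball $\varrho^2-|x|^2\ge0$ containing a minimizer of $F$, Lasserre's hierarchy for $F$ on that ball is inexact at all orders $d\le cn\sqrt{p/\log\log p}$.*

**Proof** With high probability $f^{\max}>0$. Put $a=p/2$, $t=|x|^2$ and $t_0=af^{\max}/(a+1)$. The minimizers of $F$ lie on the sphere $t=t_0$, and
$$F-F^*=(f^{\max}|x|^p-f)+\frac{(t-t_0)^2}a\sum_{i=0}^{a-1}(i+1)t^it_0^{a-1-i}.$$
The last term is a sum of squares.

In case (1), a large $C$ forces $p\ge p_0$, and Theorem 1.1(1) gives $d(f)=p/2$. Now use Note 1.2(3).

In case (2), Theorem 1.1(2) gives $d(f)>p/2+1$, which proves the first assertion. The truncated cones for $\mathbb R^n$ and for a ball are closed [16, Theorem 3.1]. So exactness at order $d$ gives a representation of $F-F^*$ of that order. Restricting it to the sphere $t=t_0$ shows that $d(f)\le d$. The equality $F^{\rm sos}=F^*$ would give such a representation with $d=p/2+1$. The remaining assertions therefore follow from Theorem 1.1(2). ∎

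**Conclusions 6.2** (1) For this family, the reduction to the compact case ceases to be necessary when $p$ is of order $n^2/\log\log n$.

(2) The iterated logarithm has the same source in both bounds. Order $n\sqrt p/R$ allows localization to caps of radius about $R/\sqrt p$. On such a cap the relaxation sees fluctuations of size $e^{\Theta(R^2)}\sqrt n$. These compete with the true maximum, which has size $\sqrt{n\log p}$, when $R^2$ is of order $\log\log p$.

(3) The results are asymptotic, and the constants obtained here, including $p_0$, are very large. Our distribution is also different from the one sampled in [18]. No claim is made about the small instances computed there, or about the width of the transition within a constant factor.

## References

[1] *Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations*. arXiv:2612.39852.

[2] F. Bach and A. Rudi, *Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials*. SIAM J. Optim. **33**(2023).

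[3] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin, *A nearly tight sum-of-squares lower bound for the planted clique problem*. SIAM J. Comput. **48**(2019), 687–735.

[4] G. Blekherman, *There are significantly more nonnegative polynomials than sums of squares*. Israel J. Math. **153**(2006), 355–380.

[5] A. Taveira Blomenhofer et al., *Optimal degree bounds for sum-of-squares representations*. arXiv:2610.24638.

[6] D. Brydges and T. Kennedy, *Mayer expansions and the Hamilton–Jacobi equation*. J. Statist. Phys. **48**(1987), 19–49.

[7] C.-F. Chen, J. Garza-Vargas, J. Tropp and R. van Handel, *A new approach to strong convergence*. arXiv:2405.16026.

[8] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*. Math. Program. **190**(2021), 331–360.

[9] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer, *The power of sum-of-squares for detecting hidden structures*. FOCS 2017.

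[10] L. Huang, *Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy*. arXiv:2612.20930.

[11] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] O. D. Kellogg, *On bounded polynomials in several variables*. Math. Z. **27**(1928), 55–64.

[13] P. Kothari, R. Mori, R. O'Donnell and D. Witmer, *Sum of squares lower bounds for refuting any CSP*. STOC 2017.

[14] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*. SIAM J. Optim. **11**(2001), 796–817.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[16] M. Marshall, *Optimization of polynomial functions*. Canad. Math. Bull. **46**(2003), 575–587.

[17] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*. Math. Program. **146**(2014), 97–121.

[18] P. A. Parrilo and B. Sturmfels, *Minimizing polynomial functions*. arXiv:math/0103170.

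[19] A. Potechin and G. Rajendran, *Sub-exponential time sum-of-squares lower bounds for principal components analysis*. NeurIPS 2022.

[20] C. Scheiderer, *Sums of squares on real algebraic curves*. Math. Z. **245**(2003), 725–760.

[21] W. W. Symes, *The QR algorithm and scattering for the finite nonperiodic Toda lattice*. Physica D **4**(1982), 275–280.

[22] Y. Zhao and T. Gan, *Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares*. arXiv:2610.26976.
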